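# Parrots on a Schedule: Compact mixtures of experts must combine random facts one call at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) transformer can store about as many facts as a dense model of equal total size while reading few of its weights. We ask what happens when it has to combine those facts. We model a question as a circuit of lookups in memorized, independent random tables, whose addresses satisfy a collision condition. We consider sparse models: each expert is polynomially smaller than the number of entities, the remaining weights are much smaller than one table, and the number $t$ of expert calls is fixed.

We prove that every such model whose total size is close to that of the tables executes the circuit step by step. Except with small probability, a correct answer comes with a separate expert call for each fact, in dependency order, and the index of the called expert narrows that fact down to a short list. No further assumption is made on the width, the routers or the training procedure.

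For two broad families of circuits this yields an exact criterion. Nearly linear size suffices if the circuit can be scheduled on the architecture's expert calls. Otherwise the size must grow by a polynomial factor with exponent $\Omega(1/t)$. In particular, a sparse MoE of nearly linear size needs $k$ layers for $k$ hops, even with bidirectional attention. For every fixed depth and number of active experts, it also fails on some task that a one-layer dense model of nearly linear size solves.

## 1 Introduction

Mixture-of-Experts layers let a transformer hold many more parameters than it uses on any one token (Shazeer et al., 2017; Fedus et al., 2022). Jelassi et al. (2024) found that these parameters help unevenly. At equal total size, MoEs keep up with dense models on factual recall and fall behind on reasoning.

Their lower bound for reasoning concerns the width of a single layer. It holds for every feed-forward block, so it does not identify a cost of sparsity itself. They also leave open the tasks that mix memorization with reasoning. An example is "Who is the mother of the teacher of $x$?", where both facts are stored in the weights.

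The obvious way to answer such a question is to retrieve the teacher with one expert and then the mother with another. A model has many other options, because its weights are an arbitrary encoding of what it knows. It could spread each fact over many experts, store combinations of facts, or use parallel calls in place of depth. It could also memorize the answers to compound questions, like a parrot.

We show that, for random facts and small experts, avoiding the obvious procedure always costs polynomially more total parameters. Our results concern a fixed number of expert calls, and models whose non-expert weights, routers included, are much smaller than the knowledge base.

The main result, Theorem 3.4, describes every accurate model below that size. It applies to any circuit of lookups whose addresses collide rarely. Each expert can be assigned a short list of facts using routing statistics. Read through these lists, the routing trace of a correct answer is, except with small probability, a valid execution of the circuit. Each fact has its own call, and that call comes after the calls it depends on.

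For two families of circuits, a matching construction then determines exactly which architectures can reason without a polynomial increase in size (Theorem 3.6). One family includes multi-hop questions and formulas. The other realizes every dependency graph with a two-token prompt. For the second family, the minimum depth of a causal top-$\kappa$ MoE equals the time needed to execute the graph on $\kappa$ processors. A dense model needs only as many layers as the longest chain.

## 2 Related work

**Mixture of Experts.** The separation of Jelassi et al. (2024) adapts the one-layer communication bound of Sanford et al. (2024). Boix-Adserà (2025) shows that one sufficiently sparse MoE layer cannot approximate the identity on Gaussian inputs. Nandakumar et al. (2026) construct one-layer MoEs whose experts specialize by task. Their result shows that specialization is possible, and ours gives conditions under which it is forced. Empirically, reasoning states can be partly decoded from routing records (Chen et al., 2026; Wang et al., 2026).

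**Reasoning over memorized facts.** Nichani et al. (2024) analyze the capacity of one-hop recall. Johnston et al. (2025) distinguish experimentally between composing two facts and memorizing two-hop answers. Ravfogel et al. (2026) prove a trade-off between embedding size and the other weights for $k$-hop recall. They also give a dense construction with one lookup per layer, which our upper bound resembles. Depth lower bounds are known for query-independent attention patterns (Yao et al., 2025) and for narrow decoders composing functions given in the prompt (Chen et al., 2024). Both limit the information passing through attention. We place no limit on it.

**Data structures.** We view an MoE as a cell-probe data structure (Yao, 1981) whose cells are experts. Recovering many answers from a random sample of cells is a known technique (Katz and Trevisan, 2000; Siegel, 2004; Panigrahy et al., 2010; Larsen, 2012). Publishing frequently read cells is also standard (Pătraşcu and Thorup, 2006). Space bounds of the form $n^{1+\Omega(1/t)}$ for $t$ probes are known for distance oracles (Sommer et al., 2009), and Liu et al. (2016) study rounds of parallel probes for nearest neighbor search.

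Our additional step is to sample the relation between cells and facts together with the cells. This lets the *index* of a later call serve as a prediction of an earlier fact. It yields constraints on the order of individual calls, which a count of probes does not provide.

## 3 Theory: routing and representational capacity

### 3.1 Setting

**Reasoning circuits.** A prompt $q$ consists of $N$ independent uniform tokens from a set $[m]$ of entities. A circuit has gates $1,\dots,k$. Gate $g$ has a set of parents among the earlier gates, and a table $F_g:[n]\to[m]$, where $n\ge m\ge2$. It computes an address and a value:

$$a_g=\alpha_g\big(q,(v_p)_{p\text{ a parent of }g}\big),\qquad v_g=F_g(a_g).$$

A *sink* is a gate with no child. The answer is $\alpha_\star\big(q,(v_p)_{p\text{ a sink}}\big)$. The maps $\alpha_g,\alpha_\star$ are fixed, and each is injective in every $v_p$ when its other arguments are held constant.

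Each $\alpha_g$ reads a specified set of tokens, and $\mathrm{tok}(g)$ denotes the tokens read by $g$ or its ancestors. The *span* $h$ is the largest number of gates on a directed path. The tables $F=(F_1,\dots,F_k)$ are independent uniformly random functions. Accuracy is measured over both $F$ and $q$.

**Definition 3.1 (Spread circuit).** Let $q'$ be an independent prompt, and let $q^{(i)}$ be $q$ with token $i$ resampled. A circuit is *$\Gamma$-spread* if, for all gates $g$, all $g'\ne g$ and all $i\in\mathrm{tok}(g)$,

$$\begin{aligned}
&\Pr[a_g(q)=a_g(q')]\le \Gamma/n,\\
&\Pr[a_g(q)=a_g(q')\text{ and }a_{g'}(q)=a_{g'}(q')]\le \Gamma/(nm),\\
&\Pr[a_g(q)=a_g(q^{(i)})]\le \Gamma/m.
\end{aligned}$$

The probabilities are over the tables and the prompts.

Informally, each gate uses its whole table, no address determines another, and each relevant token matters. We use two families. In both, the answer is the tuple of sink values.

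- **Table circuits.** Call tokens and gates *wires*. The address of each gate is a tuple of $D\ge2$ distinct earlier wires, so $n=m^D$. For a set $W$ of wires, let $\mathrm{cut}(W)$ be the least number of wires meeting every path from a token to $W$, including paths of length zero. The circuit is *irreducible* if the inputs of each gate have cut $D$, and the combined inputs of any two gates have cut at least $D+1$. Examples are read-once formulas, gates on distinct $D$-sets of tokens, and the $k$-hop question
$$v_1=F_1(x,\sigma_1),\qquad v_g=F_g(v_{g-1},\sigma_g).$$
- **Additive circuits.** Take any directed acyclic graph on the gates. Identify $[m]$ with a field of characteristic two, with $m>k$, and fix distinct nonzero elements $\gamma_g$. The prompt is $(x,y)$, the table size is $n=m$, and
$$a_g=x+\gamma_g y+\sum_{p\text{ a parent of }g}v_p .$$

**Lemma 3.2.** Irreducible table circuits and additive circuits are $2^{N+k}$-spread.

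The proof is in Appendix B.2.

**Routed models.** A routed model has $S$ bits of shared weights and $E$ experts of $w$ bits each. We write $T=Ew$. All these bits may depend arbitrarily on $F$. Weights that are independent of $F$, such as a fixed binary embedding, need not be counted in the lower bounds.

A forward pass has $t$ *slots* with a fixed partial order $\prec$. Each slot sees a fixed set of tokens, including all those seen by its predecessors. Slot $j$ calls an expert $c_j(q)$. This choice is an arbitrary fixed function of the visible tokens, the shared weights, and the contents of the experts called at preceding slots. A final node $\star$ sees the whole prompt and computes the output in the same way. Randomness in training or inference can be fixed in advance.

**Transformers.** A *standard architecture* has $L$ layers, $N$ positions, a causal or bidirectional mask, and top-$\kappa$ token-choice routing. A layer consists of attention, an optional shared MLP, and an expert sublayer, each with a residual connection. A dense transformer replaces the expert sublayer by one MLP. The answer is read at the last position.

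Such an MoE is a routed model with $t=NL\kappa$ slots. One slot precedes another if it lies in a lower layer, at a position that the other can attend to. The predecessors of $\star$ are the slots below layer $L$ and the slots of the last position. Attention, routers and shared MLPs belong to the shared weights.

**Definition 3.3 (Schedule).** A *schedule* labels each slot with at most one gate, so that:

1. A slot labeled $g$ sees every token in $\mathrm{tok}(g)$.
2. If slot $j$ is labeled $g$, every parent of $g$ labels a slot preceding $j$.
3. Every sink labels a slot preceding $\star$.

Every gate then labels at least one slot. Whether a schedule exists is a finite combinatorial question that does not involve the weights.

### 3.2 Compact MoEs must route along the circuit

**Theorem 3.4 (The routing trace is a schedule).** Consider a $\Gamma$-spread circuit and a routed model with $t\ge1$ slots. For $\varepsilon\in(0,1)$, put

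$$\zeta=\frac{\varepsilon^2}{64\,\Gamma\,(k+N+t)^5},\qquad \Lambda=\frac{\max(1,T/n)}{\zeta},\qquad \lambda=\lceil\log_2(En)\rceil .$$

Assume that

$$S\le\zeta n\qquad\text{and}\qquad \lambda^2\,w\,\Lambda^{3t+4}\le m. \tag{1}$$

Then for every $F$ there are lists $A_g(c)\subseteq[n]$, one for each gate $g$ and expert $c$, of size at most $\lambda w\Lambda^{t+2}$, with the following property. On prompt $q$, give slot $j$ the label $g$ whenever $a_g(q)\in A_g(c_j(q))$. Then

$$\Pr_{F,q}\big[\text{the output is correct and the labels do not form a schedule}\big]\le\varepsilon .$$

The lists are explicit. After discarding experts that are called too often, we put $a$ in $A_g(c)$ when enough prompts both call $c$ and need entry $a$ of table $g$.

Suppose that $k,N,t,\Gamma,\varepsilon$ are constants and $T=\tilde O(n)$, where $\tilde O$ hides powers of $\log n$. Then each list has size $\tilde O(w)$, roughly the number of facts that fit in one expert. In a table circuit, an address contains the values of the gate's parents. So, for each hidden intermediate entity, the index of some called expert narrows it down to $\tilde O(w)$ of the $m$ possibilities.

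The main step of the proof concerns the order of calls. Suppose a slot often has label $g$ although no earlier slot has the label of a parent $p$. Among prompts that need the same entry of $F_p$, the earlier calls then go mostly to different experts. A small random sample of experts suffices to replay one of these prompts up to that slot. The index of the next expert leaves few candidates for $a_g$, and hence for $v_p$. This predicts too many entries of a random table from too few bits. The full proof is in Appendix B.1.

### 3.3 Scheduling determines which architectures can reason compactly

We now fix the circuit's wiring and the architecture, and let $m\to\infty$ through powers of two. Fix $\delta\in(0,1)$. We call an MoE *sparse* if $w\le m^{1-\delta}$ and $S=o(n)$. We call it *compact* if it is sparse and $T=\tilde O(n)$.

**Upper bound from a schedule.** Every schedule can be implemented with ordinary components.

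**Theorem 3.5 (Constructions).** Consider a table circuit or an additive circuit, with arbitrary tables.

(a) Suppose a standard architecture admits a schedule, and let $K\le n$ be a power of two. Then an MoE with that architecture answers every prompt correctly, using $O(K)$ experts of $\tilde O(n/K)$ bits each and $\tilde O(K)$ other non-embedding bits. It has linear routers, ReLU experts and fixed binary embeddings.

(b) A dense transformer with $h$ layers and $\tilde O(n)$ non-embedding bits answers every prompt correctly.

The router reads the first $\log_2K$ bits of an address, and the chosen expert holds the corresponding part of the table. This follows the memorization construction of Jelassi et al. (2024). Details are in Appendix B.3.

**Lower bound without a schedule.** Together, the two theorems give an exact criterion.

**Theorem 3.6 (Dichotomy).** Fix an irreducible table circuit or an additive circuit, a standard architecture with $t$ slots, and $\varepsilon\in(0,1)$.

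(a) If a schedule exists, a compact MoE answers every prompt correctly.

(b) If none exists, then for large $m$ every sparse MoE with accuracy at least $\varepsilon$ has
$$T\ \ge\ n\cdot m^{\delta/(3t+5)}.$$

Part (b) holds for every fixed slot structure, standard or not.

*Proof.* For (a), use Theorem 3.5 with $n/K=\Theta(m^{(1-\delta)/2})$.

For (b), suppose that $T$ is smaller. By Lemma 3.2, $\zeta$ is constant. Also $\lambda=O(\log m)$, so
$$\lambda^2w\Lambda^{3t+4}=O\big(m^{1-\delta/(3t+5)}\log^2m\big).$$
Thus (1) holds for large $m$, with error parameter $\varepsilon/2$. By Theorem 3.4, the labels form a schedule with probability at least $\varepsilon/2$. This is a contradiction. ∎

### 3.4 Sparse models pay for both the length and the breadth of a question

Below, a model *solves* a task if its accuracy stays above a positive constant. Each impossibility statement comes with the polynomial size bound of Theorem 3.6(b).

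**Parallel experts cannot replace depth.**

**Corollary 3.7.** For every fixed $\kappa$, either mask, and any order of the prompt tokens, a compact MoE with $L$ layers can solve the $k$-hop question if and only if $L\ge k$. If it first generates a fixed number $u$ of chain-of-thought tokens, it needs $(u+1)L\ge k$.

*Proof.* A schedule contains a chain of $k$ slots, and chains have length at most $L$. Conversely, the last position can perform one hop per layer. With generated tokens, let every slot at an earlier position precede the slots of each new token. This is a routed model whose chains have length at most $(u+1)L$. ∎

**Top-$\kappa$ routing provides exactly $\kappa$ processors.**

**Corollary 3.8.** For the additive circuit on any fixed directed acyclic graph, let $L^*$ be the least depth of a compact causal top-$\kappa$ MoE that solves it. Then $L^*$ equals the minimum time needed to execute the graph as unit-time jobs on $\kappa$ processors. In particular,
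$$\max\big(h,\lceil k/\kappa\rceil\big)\ \le\ L^*\ \le\ h+k/\kappa .$$

*Proof.* Every gate reads both tokens, so only slots of the last position can be labeled. There are $\kappa$ of them per layer, and they are ordered by layer. Keeping the earliest occurrence of each label gives an execution on $\kappa$ processors, and every such execution is a schedule. The lower estimate is immediate. Executing the graph level by level gives the upper one, as in Brent (1974). ∎

**Comparison with dense models of equal size.**

**Corollary 3.9.** For every fixed $L$ and $\kappa$ there is a two-token task that a one-layer dense transformer solves exactly with $\tilde O(n)$ bits, and for which the following holds. With either mask, any $L$-layer top-$\kappa$ MoE that solves it with at most $n^{1-\delta}$ active bits per token, shared weights included, has $T\ge n^{1+\delta/(6L\kappa+5)}$ for large $n$.

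*Proof.* Take the additive circuit with no edges and $2L\kappa+1$ gates. Its span is one, and it has more gates than the MoE has slots. The bound on active bits makes the MoE sparse. ∎

**Word order matters.** Suppose a prompt names entities $x_1,\dots,x_k$ and an attribute $z$, and asks for all the values $F_g(x_g,z)$. If $z$ comes first, each $x_g$ can make its own lookup, and a compact causal top-1 MoE with two layers suffices. If $z$ comes last, only the last position can be labeled, and a compact causal MoE needs $L\kappa\ge k$. One dense layer handles both orders.

## 4 Discussion

In this setting, total size and routing play separate roles. More experts let a model hold larger tables. The ways in which it can combine their entries are determined by the number and order of its calls, and these do not change until the total size exceeds that of the tables by a polynomial factor. This gives a multi-layer mechanism consistent with the plateau in reasoning observed by Jelassi et al. (2024). The mechanism comes from sparse access to the weights, so wider attention does not remove it.

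Theorem 3.4 also bears on interpretability. A model that meets its hypotheses cannot keep intermediate facts out of its routing decisions, however it was trained. The lists in the theorem are co-occurrence statistics, so this prediction can be tested on synthetic knowledge bases, as can the effect of word order.

## A Limitations and future work

The results are asymptotic. Condition (1) requires $t=O(\log m)$, and it gives no numerical prediction for current language models. We do not claim that the exponent in Theorem 3.6(b) is tight. Its $1/t$ dependence is typical of static data structure bounds, where substantial improvements are a long-standing problem (Dvir et al., 2019).

Some restriction on the experts and on the circuit is necessary. An expert with $m\log_2m$ bits can hold a whole relation $F_g(\cdot,\sigma)$, so a routed model could fetch all $k$ relations in parallel. Two gates with identical inputs can be stored together and fetched in one call.

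Each gate has its own random table, and structured knowledge may allow shortcuts. Learned routers as large as a table fall outside our hypotheses. Theorem 3.4 constrains which experts are called, and does not say how facts are encoded inside them. We do not address tasks whose facts all appear in the prompt.

## B Proofs

### B.1 Proof of Theorem 3.4

**Parameters.** Let $R=k+N+t\ge3$. The first inequality of Definition 3.1 forces $\Gamma\ge1$. Set

$$\rho=\frac1\Lambda,\qquad \theta=\frac{\rho^t}{t},\qquad \beta=\frac{t\lambda w}{\zeta n},\qquad \rho'=\frac{\zeta\theta}{t\lambda},\qquad G=\frac{2\Gamma R^2}{\varepsilon},$$

$$B=\frac{\beta n}{\theta}=\frac{t^2\lambda w\Lambda^t}{\zeta},\qquad H=\frac1{\rho^t\rho'}=\frac{t^2\lambda\Lambda^{2t}}{\zeta}.$$

We have $t^4\le1/\zeta\le\Lambda$ and $G\le1/\zeta$. Together with (1), these give

$$HB\le\zeta m,\qquad 18\le G\le B\le\lambda w\Lambda^{t+2},\qquad 1\le t/\theta\le H. \tag{2}$$

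**The lists.** Fix $F$. Say that $q$ *calls* $c$ if $c_j(q)=c$ for some slot $j$. An expert is *heavy* if $\Pr_q[q\text{ calls }c]>\beta$, and *light* otherwise. Heavy experts get empty lists. For light $c$, define

$$A_g(c)=\Big\{a\in[n]:\ \Pr_q[\,q\text{ calls }c\text{ and }a_g(q)=a\,]\ge\theta/n\Big\}.$$

A prompt calls at most $t$ experts. Therefore

$$\#\{\text{heavy experts}\}\le t/\beta,\qquad |A_g(c)|\le B,\qquad \sum_c|A_g(c)|\le tn/\theta. \tag{3}$$

**Regular prompts.** Call $(F,q)$ *regular* if all the inequalities of Definition 3.1 hold with $G$ in place of $\Gamma$, when the probability is taken only over $q'$ or the resampled token. There are at most $k^2+kN\le R^2$ inequalities. By Markov's inequality,

$$\Pr[(F,q)\text{ is not regular}]\le R^2\Gamma/G=\varepsilon/2. \tag{4}$$

We first record a standard compression bound.

**Lemma B.1 (Short advice predicts few entries).** Let $f:[n]\to[m]$ be uniformly random, and let $Z=Z(f)$ take values in a prefix-free set of binary strings. Suppose each such string $z$ determines sets $\mathcal L_a(z)\subseteq[m]$, for $a\in[n]$, of total size at most $J$. Then
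$$\mathbb E\,\#\{a:f(a)\in\mathcal L_a(Z)\}\le\mathbb E|Z|+2J/m .$$

*Proof.* For fixed $z$, let $X_z=\#\{a:f(a)\in\mathcal L_a(z)\}$. Independence of the entries gives
$$\mathbb E\,e^{X_z}=\prod_a\Big(1+(e-1)\frac{|\mathcal L_a(z)|}{m}\Big)\le e^{2J/m}.$$
By the inequalities of Jensen and Kraft,
$$\mathbb E\big[X_Z-|Z|\ln2\big]\le\ln\mathbb E\sum_z2^{-|z|}e^{X_z}\le2J/m.\qquad∎$$

**Lemma B.2 (Labels are unique and respect the mask).** Each of the following events has probability at most $G\zeta$.

(a) For given gates $g\ne g'$: $(F,q)$ is regular and some slot has both labels.

(b) For a given gate $g$ and a slot $j$ that misses a token of $\mathrm{tok}(g)$: $(F,q)$ is regular and $j$ has label $g$.

*Proof.* Fix $F$.

In (a), the pair $(a_g(q),a_{g'}(q))$ lies in $\bigcup_cA_g(c)\times A_{g'}(c)$. By (2) and (3), this set has at most $nHB$ elements. The regular prompts with any given pair of addresses have total probability at most $G/(nm)$. So the event has probability at most $GHB/m\le G\zeta$.

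In (b), fix all tokens except one token of $\mathrm{tok}(g)$ that $j$ misses. Then $c_j$ is fixed, and its list has at most $B$ addresses. The regular prompts with any one of these addresses have conditional probability at most $G/m$. The total is at most $GB/m\le G\zeta$. ∎

Call an edge from a parent $p$ to a gate $g$ *direct* if there is no longer path from $p$ to $g$.

**Lemma B.3 (Labels respect dependencies).** Each of the following events has probability at most $14G\zeta$.

(a) For a given direct edge $p\to g$ and slot $j$: $(F,q)$ is regular, $j$ has label $g$, and no slot preceding $j$ has label $p$.

(b) For a given sink $p$: $(F,q)$ is regular, the output is correct, and no slot preceding $\star$ has label $p$.

*Proof.* We prove (a), and then give the changes for (b). Let $\mathcal E$ be the event. We construct a predictor for $F_p$.

*Step 1: public randomness.* Independently of $F$ and of one another, draw:

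- a set $C$ containing each expert independently with probability $\rho$;
- a set $C'$ containing each pair in $[E]\times[n]$ independently with probability $\rho'$;
- independent prompts $q^1,\dots,q^M$, where $M=\lceil Hn\rceil\le2Hn$.

The predictor knows these objects and all tables other than $F_p$.

*Step 2: advice.* The string $Z$ consists of:

- the shared weights;
- the contents of the experts in $C$;
- the names and contents of the heavy experts;
- the pairs $(c,a')\in C'$ with $a'\in A_g(c)$.

In the last two parts, each record is preceded by a 1, and each part ends with a 0. Given the public randomness, this encoding is prefix-free. By (3), for every $F$ its expected length is at most

$$S+\rho T+\frac t\beta(w+\lambda+1)+\rho'\,\frac{tn}{\theta}(\lambda+1)+2\ \le\ (1+1+3+2+1)\,\zeta n=8\zeta n .$$

Here we used $w+\lambda+1\le3w\lambda$, and $\zeta n\ge\zeta m\ge HB\ge2$.

*Step 3: prediction.* The sets $\mathcal L_a$ start empty. For each sampled prompt $q$, the predictor computes $a=a_p(q)$, which does not depend on $F_p$. It also computes the values of the other parents of $g$. These do not depend on $F_p$ either, because the edge is direct.

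It then replays the slots preceding $j$, in an order consistent with $\prec$. It abandons this prompt if it needs an expert that is neither heavy nor in $C$. Otherwise it obtains the index $c=c_j(q)$. For each advice pair $(c,a')$, injectivity of $\alpha_g$ leaves at most one value of $v_p$ that produces the address $a'$. The predictor adds that value, if it exists, to $\mathcal L_a$.

Each prompt adds at most $B$ values. Let $X$ be the number of addresses $a$ with $F_p(a)\in\mathcal L_a$. Apply Lemma B.1 conditionally on the public randomness and the other tables, and then average. This gives

$$\mathbb E X\le8\zeta n+\frac{2MB}{m}\le12\zeta n. \tag{5}$$

*Step 4: many predictions succeed.* Fix $F$ and an address $a$. Let $Q_a$ be the set of prompts $q$ with $(F,q)\in\mathcal E$ and $a_p(q)=a$, and let $\mu_a$ be its probability. Regularity gives $\mu_a\le G/n$. We show that

$$\Pr[F_p(a)\in\mathcal L_a]\ge\frac{n\mu_a}{G+3}, \tag{6}$$

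where the probability is over the public randomness. We may assume $\mu_a>0$.

For $q\in Q_a$, let $U(q)$ be the set of light experts called at slots preceding $j$. Let $\xi(q)$ be the indicator of the event
$$U(q)\subseteq C\quad\text{and}\quad(c_j(q),a_g(q))\in C'.$$
Put $\pi(q)=\mathbb E\,\xi(q)\ge\rho^t\rho'=1/H$. If a sampled prompt lies in $Q_a$ and has $\xi=1$, its replay finishes and adds $F_p(a)$ to $\mathcal L_a$. It therefore suffices to bound $\Pr[Y>0]$ from below, where

$$Y=\sum_{i:\ q^i\in Q_a}\frac{\xi(q^i)}{\pi(q^i)},\qquad \mathbb EY=M\mu_a .$$

For $q,q'\in Q_a$, the ratio $\mathbb E[\xi(q)\xi(q')]/(\pi(q)\pi(q'))$ is always at most $H$. It is at most $\rho^{-t}$ if $a_g(q)\ne a_g(q')$. It equals $1$ if, in addition, $U(q)$ and $U(q')$ are disjoint.

Fix $q\in Q_a$. No slot preceding $j$ has label $p$, so each $c\in U(q)$ is a light expert with $a\notin A_p(c)$. By the definition of the lists,
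$$\Pr_{q'}\big[q'\in Q_a,\ U(q')\cap U(q)\ne\emptyset\big]\le t\theta/n .$$
By regularity,
$$\Pr_{q'}\big[q'\in Q_a,\ a_g(q')=a_g(q)\big]\le G/(nm).$$
Separating the diagonal terms of $Y^2$, we obtain

$$\mathbb EY^2\le M\mu_aH+M^2\Big(\mu_a^2+\mu_a\,\rho^{-t}\frac{t\theta}{n}+\mu_a\frac{HG}{nm}\Big)\le M^2\Big(\mu_a^2+\frac{3\mu_a}{n}\Big).$$

The last step uses $H\le M/n$, $\rho^{-t}t\theta=1$ and $HG\le m$. By Cauchy–Schwarz,
$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge\frac{n\mu_a}{n\mu_a+3},$$
which proves (6).

*Step 5: conclusion.* Sum (6) over $a$ and average over $F$. This gives $\mathbb EX\ge n\Pr[\mathcal E]/(G+3)$. By (5) and $G\ge18$,
$$\Pr[\mathcal E]\le12(G+3)\zeta\le14G\zeta .$$

For (b), take $j=\star$, and omit $C'$ and the last part of the advice. After a completed replay, the predictor computes the model's output. It adds to $\mathcal L_a$ the value of $v_p$, if any, for which $\alpha_\star$ gives that output. The other sinks do not depend on $F_p$, so this value is computable, and injectivity makes it unique. Thus (5) still holds. In Step 4, let $\xi(q)$ indicate only that $U(q)\subseteq C$. The ratio is then at most $\rho^{-t}$, and it equals $1$ for disjoint sets. The term containing $HG$ disappears, and the rest is unchanged. ∎

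**Completing the proof.** Lemma B.2 concerns at most $k^2+kt\le2k^2t$ events, and Lemma B.3 concerns at most $\binom k2t+k\le k^2t$. Their union has probability at most
$$16k^2t\,G\zeta\le16R^3G\zeta=\varepsilon/2 .$$

Take a regular pair $(F,q)$ outside this union on which the output is correct. By Lemma B.2, each slot has at most one label, and condition 1 of Definition 3.3 holds. Lemma B.3(b) gives condition 3. Lemma B.3(a) gives condition 2 for direct edges. A longest path from any parent of $g$ to $g$ consists of direct edges, so condition 2 follows in general from the transitivity of $\prec$.

Adding (4) bounds the failure probability by $\varepsilon$. The bound on the list size follows from (2) and (3). ∎

### B.2 Proof of Lemma 3.2

**Table circuits.** The argument is a collision version of the min-cut principle for term sets (Riis and Gadouleau, 2011). Evaluate the circuit on $q$ and $q'$. Call a token *coincident* if it has the same value in both evaluations. Call a gate *coincident* if its two addresses differ but its two values agree.

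Expose the tokens and then the tables, in order. Given the past, each wire is coincident with probability at most $1/m$. So all wires in a fixed set $X$ are coincident with probability at most $m^{-|X|}$.

If a gate's values agree and it is not coincident, then all its inputs agree. Suppose that all wires in $W$ agree. Walking backward along any path from a token to $W$, we must then meet a coincident wire. Hence at least $\mathrm{cut}(W)$ wires are coincident, and
$$\Pr[\text{all wires in }W\text{ agree}]\le2^{N+k}m^{-\mathrm{cut}(W)}.$$
Irreducibility now gives the first two inequalities of Definition 3.1.

For the third, compare $q$ with $q^{(i)}$, and fix a path from token $i$ to an input of $g$. If the two addresses of $g$ agree, this path contains a coincident wire. It has at most $k$ wires, so the probability is at most $k/m$.

**Additive circuits.** Let $\Delta x,\Delta y$ be the differences between the two prompts. If the two addresses of gate $p$ differ, let $\eta_p$ be the difference of its values. Otherwise let $\eta_p$ be a fresh uniform field element. Exposing the tables in order shows that the $\eta_p$ are uniform, independent of one another, and independent of the prompts.

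If $X$ is the set of gates whose addresses agree, then every $g\in X$ satisfies
$$\Delta x+\gamma_g\Delta y+\sum_{p\text{ a parent of }g,\ p\notin X}\eta_p=0 .$$
Fix $X$ and condition on the $\eta_p$. For independent prompts, one such equation holds with probability $1/m$. Two hold with probability $1/m^2$, because the $\gamma_g$ are distinct. If only one token is resampled, one equation still holds with probability $1/m$, because $\gamma_g\ne0$. A union bound over the $2^k$ choices of $X$ gives all three inequalities. ∎

### B.3 Proof of Theorem 3.5

Encode entities and addresses by their binary digits, written as $\pm1$. Fix a schedule.

**Residual stream.** The stream contains a one-hot position code, and a block $\mathsf{Val}$ for each token. For each labeled slot $j$ it contains blocks $\mathsf{In}_j$, $\mathsf{Addr}_j$ and $\mathsf{Val}_j$. There is also a block $\mathsf{In}_\star$. The total width is $O(\log n)$.

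The embedding writes the position code and the token's own $\mathsf{Val}$ block, and sets everything else to zero. For additive circuits, the block of $y$ holds the codes of all the products $\gamma_gy$. We maintain the invariant that each $\mathsf{Val}$ block is zero except at its own position, where it holds the correct code once written.

**Attention.** All attention scores are zero, so position $i$ receives the average over the $\nu_i$ positions that it sees. Consider a slot $j$ of the current layer, at position $i$, with label $g$. For each parent of $g$, choose a preceding slot with that label. The value matrix copies the $\mathsf{Val}$ blocks of these slots, and of the tokens read by $g$, into $\mathsf{In}_j$, multiplied by $\nu_i$.

By the invariant and Definition 3.3, $\mathsf{In}_j$ now holds exactly the inputs of $g$ at position $i$. At other positions its entries have magnitude at most $N$.

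**Addresses.** For table circuits, we identify $\mathsf{Addr}_j$ with $\mathsf{In}_j$. For additive circuits, each address bit is a parity of at most $k+1$ input bits, and is therefore a function of their sum. The shared MLP computes it with $O(k)$ ReLUs, by piecewise linear interpolation with values in $[-1,1]$.

**Routing.** Put $r=\log_2K$. For each labeled slot $j$ at position $i$, and each $b\in\{\pm1\}^r$, create an expert $(j,b)$ with score
$$\big\langle b,\ \text{the first }r\text{ entries of }\mathsf{Addr}_j\big\rangle-(Nr+2)\cdot\mathbf 1[\text{position}\ne i].$$
Add $\kappa$ experts with output zero and constant score $r-1$. All scores are linear in the stream, because it contains the position code.

At position $i$, the expert matching the address scores $r$, and the other experts of slot $j$ score at most $r-2$. At other positions they all score at most $-2$. So top-$\kappa$ routing selects the matching expert for each labeled slot at that position, and fills the remaining places with zero experts. The selected outputs are added with weight one.

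**Experts.** Expert $(j,b)$ has one neuron for each of the $n/K$ addresses $a$ whose code begins with $b$. That neuron computes
$$\mathrm{ReLU}\big(\langle\mathrm{code}(a),\mathsf{Addr}_j\rangle-\log_2n+1\big)=\mathbf 1[a=a_g].$$
Its output weights write the code of $F_g(a)$ into $\mathsf{Val}_j$. This preserves the invariant.

**Output and size.** The last attention sublayer copies sink values computed in earlier layers into $\mathsf{In}_\star$. By condition 3 of Definition 3.3, the remaining sink values are computed at the last position. A linear readout therefore returns the code of the answer.

All weights are integers of magnitude $O(\log n)$. There are $O(K)$ experts with $O((n/K)\log n)$ weights each, and the other sublayers have $\tilde O(K)$ weights. This proves (a).

For (b), assign each gate to the last position, in the layer given by the number of gates on a longest path ending at it. Use the same construction with $K=1$, and merge the experts of each layer into one MLP. Subtract $(N\log_2n)\cdot\mathbf 1[\text{position}\ne N]$ from each of its pre-activations, so that its neurons vanish at the other positions. The result is a dense transformer with $h$ layers and $\tilde O(n)$ bits. ∎
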